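# Covering a polygonal barrier by distance-limited drones is hard to approximate in the Euclidean plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** A barrier and a set of depots are given in the Euclidean plane. Any number of identical drones may be placed in a depot, and each drone flies a closed route of limited length. The routes must cover the barrier, and either their number (MinNum) or their total length (MinSum) is minimized. Earlier algorithms for these problems treat a straight barrier. We prove that if the barrier is a simple polygonal line, then neither problem has a polynomial-time constant-factor approximation unless P = NP. Unless NP has quasi-polynomial-time algorithms, neither can be approximated within $(\log N)^{1/2-\varepsilon}$ for any fixed $\varepsilon>0$, where $N$ is the input length. The same bounds hold for a finite set of points, that is, for multi-depot distance-constrained vehicle routing in the Euclidean plane, where the greedy algorithm has a logarithmic ratio. In all these results the number of depots is part of the input, coordinates are written in binary, and the length limit may not be exceeded.

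## 1 Introduction

Pipelines, borders and power lines are inspected by drones that must return to a depot before their batteries run out. The inspected object is called a *barrier*. A planner decides how many drones to keep in each depot and which part of the barrier each of them covers. Two natural objectives are the number of drones (MinNum) and the total distance flown (MinSum).

Algorithms are known when the barrier is straight. Erzin and Plotnikov [10] studied a segment with one drone in each depot. Erzin and Shadrina [11, 12] made the placement of the drones part of the problem. They solved MinNum, and they solved MinSum by dynamic programming when the segment is divided at integer points. Bereg et al. [3] gave polynomial algorithms for several collinear segments and one depot. Díaz-Báñez et al. [6] studied the makespan objective in that setting.

Real barriers bend. Covering general lines is the Drone Arc Routing Problem of Campbell et al. [5], which is NP-hard and is usually solved by heuristics. This raises the question of what guarantee is possible once the segment is replaced by a polygonal line.

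The discrete counterpart, in which finitely many points must be visited, is the distance-constrained vehicle routing problem. For one depot and integer distances with length limit $q$, Nagarajan and Ravi [18] obtained a ratio logarithmic in the smaller of $q$ and the number of points. Friggstad and Swamy [14] obtained $O(\log q/\log\log q)$. Constant ratios are known on trees [9, 18].

For other routing problems, the Euclidean plane is easier than a general metric. The traveling salesman problem has approximation schemes there [1, 17], and unsplittable capacitated routing has a $(2+\varepsilon)$-approximation [15]. For distance-constrained routing in the Euclidean plane, we know of no earlier lower bound above 2. That bound follows from the NP-hardness of deciding whether one tour suffices [20].

### 1.1 Our Contribution

We show that MinNum and MinSum with many depots have no constant-factor approximation in the Euclidean plane unless P = NP. This holds when the barrier is one polygonal line without self-intersections. If NP has no quasi-polynomial-time algorithms, the lower bound rises to $(\log N)^{1/2-\varepsilon}$.

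Both bounds also hold for finite point sets. For those, greedy set covering with an orienteering algorithm [4] run from every depot has ratio $O(\log N)$, provided sums of distances can be compared exactly. So for points the upper and lower bounds are both powers of $\log N$.

The reduction uses the freedom that was introduced in [11, 12], namely the choice of how many drones to place in each depot. We put the depots on a circle of radius $q/2$. A drone that comes very close to the center must fly back almost along the ray to its depot. Its possible angular deviation from this ray shrinks as it moves outward. Hence one drone can serve a wide angle at a few distance scales and a narrow angle at many scales. We encode Label Cover in this trade-off. The coordinates have polynomially many bits, but the ratio of the largest distance to the smallest is exponential.

Several ingredients come from earlier work. The excess of a path is taken from [4, 14]. The targets of Section 3.1 are modeled on the rectangle construction of Pach and Tardos [19] for $\varepsilon$-nets. Reductions from Label Cover to covering problems go back to [13, 16]. Encoding labels by biased sets and decoding them into short lists follows [7, 8].

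Section 2 states the problems and the theorems. Section 3 builds an auxiliary covering problem, and Section 4 realizes it in the plane. Section 5 lists the questions that remain.

## 2 Problem Formulation

The input consists of a barrier $\mathcal B$, depots $d_1,\ldots,d_m$ and a number $q>0$. The barrier is a simple polygonal line. In the *point version* it is a finite set of points. All numbers are rational and written in binary, and $N$ is the length of the input. Distances are Euclidean, and $\log$ denotes the binary logarithm.

**Definition 1.** A *route* is a closed curve of length at most $q$ that passes through a depot. A *cover* is a finite set of routes whose union contains $\mathcal B$.

Each route is flown by its own drone. As in [5], a drone may leave the barrier and rejoin it anywhere.

**Problem MinNum.** Find a cover with the fewest routes.

**Problem MinSum.** Find a cover of minimum total length.

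**Theorem 1.** *The following statements hold for MinNum and for MinSum, both for simple polygonal barriers and in the point version.*

*(a) Unless P = NP, no polynomial-time algorithm has a constant approximation ratio.*

*(b) Let $\varepsilon>0$. Unless every problem in NP can be solved in deterministic quasi-polynomial time, no polynomial-time algorithm has approximation ratio $(\log N)^{1/2-\varepsilon}$.*

We derive it from the following reduction.

**Theorem 2.** *There is a constant $Q_0$ with the following property. Let $Q\ge Q_0$ be a power of two, and let $\varphi$ be a 3SAT formula of size $\nu$. In deterministic time*
$$2^{O(Q\log^2Q\,\log\nu+Q^2\log^3Q)}$$
*one can construct an integer $n$ and an instance that has a cover. In this instance $q=2$, the depots lie on the unit circle, and the barrier is a simple polygonal line in the concentric disk of radius $1/2$. Moreover:*

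*(a) if $\varphi$ is satisfiable, there is a cover with at most $n$ routes;*

*(b) if $\varphi$ is unsatisfiable, then in every cover more than $Qn/12000$ routes meet the barrier.*

*The same statement holds for the point version.*

*Proof of Theorem 1.* In these instances a route that meets the barrier has length between 1 and 2. Run an algorithm with ratio at most $Q/24000$ for either objective, and count the routes in its output that meet the barrier. The count is at most $Qn/12000$ if $\varphi$ is satisfiable, and it is larger otherwise. Taking $Q$ constant proves (a).

For (b), take $\log\nu\le Q<2\log\nu$. The running time is quasi-polynomial in $\nu$, and $\log N=O(Q^2\log^3Q)$. Hence $(\log N)^{1/2-\varepsilon}=o(Q)$. ∎

In [12], MinSum also carries an upper bound $n$ on the number of drones. By Theorem 2, for a polygonal barrier it is NP-hard to find any cover that exceeds a feasible bound $n$ by at most a given constant factor.

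The rest of the paper proves Theorem 2.

## 3 Auxiliary Covering Problem

We use the standard hardness of Label Cover. It follows from the PCP theorem and parallel repetition, applied to formulas in which every variable occurs five times.

**Lemma 1** [2, 13, 21]**.** *There is a constant $\gamma\in(0,1]$ with the following property. Given a 3SAT formula $\varphi$ of size $\nu$ and an integer $k\ge1$, one can construct in time $\nu^{O(k)}$:*

- *a biregular bipartite graph with parts $W$ and $V$;*
- *label sets $\Gamma$ and $\Sigma$ with $|\Gamma|=7^k$ and $|\Sigma|=2^k$;*
- *a map $\pi_e:\Gamma\to\Sigma$ for every edge $e$.*

*Say that labels $\alpha_w\in\Gamma$ and $\sigma_v\in\Sigma$ satisfy the edge $e=wv$ if $\pi_e(\alpha_w)=\sigma_v$. If $\varphi$ is satisfiable, some labeling satisfies all edges. Otherwise every labeling satisfies at most a fraction $2^{-\gamma k}$ of the edges.*

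Put
$$s=48Q\log Q,\qquad \ell=2sQ^s,\qquad k=\lceil\gamma^{-1}\log(64s\ell)\rceil,$$
and apply Lemma 1 with this $k$. Let $G$ be the least power of two with $G\ge16Qk$, and let $K=G^G$. Then $k=O(Q\log^2Q)$ and $G=O(Q^2\log^2Q)$, and $Q$ divides $K$. For large $Q$ we have $G\le Q^3$. Therefore
$$\ln|\Gamma|\le\frac{G}{8Q},\qquad s>16Q\ln G,\qquad \ell\,2^{-\gamma k}\le\frac1{64s}.\tag{1}$$

### 3.1 Targets and probes

A *word* is a sequence $x=(x_1,\ldots,x_G)$ of digits from $\{0,\ldots,G-1\}$. We identify it with the integer $\sum_gx_gG^{g-1}\in[0,K)$. We consider pairs of words $(\tau,\theta)$. In Section 4, $\tau$ will determine a distance from the center and $\theta$ will determine a direction.

**Definition 2.** An index $g\in\{2,\ldots,G\}$ is a *hit* of the pair $(\tau,\theta)$ if $\theta_g=\tau_g$ and $\theta_{g-1}<\tau_{g-1}$. A pair with at least $G/4$ hits is a *target*. For each hit $g$ of a target, the word
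$$x=(\theta_1,\ldots,\theta_g,\tau_{g+1},\ldots,\tau_G)$$
*serves* this target.

The last digit in which this $x$ differs from $\tau$ has index $g-1$. So different hits give different words, and every target is served by at least $G/4$ words. We also have
$$0<\tau-x<G^{g-1}.\tag{2}$$

The next definition bounds what an arbitrary drone will be able to do. Put $f_g=1+\lfloor G^{g-2}\rfloor$ for $g=1,\ldots,G$. Then $1=f_1<f_2<\dots<f_G<K$.

**Definition 3.** A *probe* is a pair $(b,x)$, where $b$ is an integer and $x$ is a word. It *reaches* $(\tau,\theta)$ if $x=\theta$, or if $0\le\tau-b\le2f_g$, where $g$ is the first index with $x_g\ne\theta_g$.

We will show that $\Omega(K)$ probes are needed to reach all targets. The proof uses the following fact.

**Lemma 2.** *In a complete bipartite graph with $G$ vertices on each side, let one perfect matching be preferred and let $c$ edges be forbidden. Then some perfect matching has at most $3c$ non-preferred edges and at most $c/G$ forbidden edges.*

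*Proof.* If $3c\ge G$, partition the edges into $G$ perfect matchings and take one with the fewest forbidden edges.

Let $3c<G$. Number the vertices so that the preferred edges are $(i,i)$, and start with the preferred matching. While it contains a forbidden edge $(i,i)$, choose an index $j$, not involved in an earlier exchange, such that $(i,j)$ and $(j,i)$ are both allowed. Exchange $(i,i),(j,j)$ for these two edges. There are at most $c$ exchanges. At each of them, earlier exchanges exclude at most $2c$ indices and forbidden edges exclude at most $c$, so $j$ exists. The final matching has no forbidden edges and at most $2c$ non-preferred ones. ∎

**Lemma 3.** *Let at most $K/200$ probes and a set $\Theta$ of at most $K/4$ words be given. Then some target $(\tau,\theta)$ with $\theta\notin\Theta$ is reached by none of the probes.*

*Proof.* Consider a butterfly network with levels $0,\ldots,G$, each a copy of the set of words. An arc of layer $g$ leads from level $g-1$ to level $g$ and replaces digit $g$ by an arbitrary digit. The unique path from input $\tau$ to output $\theta$ uses in layer $g$ the arc determined by
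$$(\theta_1,\ldots,\theta_g;\ \tau_g,\ldots,\tau_G).$$
Each layer is a disjoint union of complete bipartite graphs with $G$ vertices on each side, which we call switches.

Let $h$ be the number of probes. For each probe $(b,x)$ we forbid:

- the output $x$;
- the inputs $\tau$ with $0\le\tau-b\le2$;
- for $g=1,\ldots,G-1$, the arcs $(x_1,\ldots,x_g;\tau_g,\ldots,\tau_G)$, where $\tau$ ranges over the words with $0\le\tau-b\le2f_{g+1}$.

If a probe reaches $(\tau,\theta)$, then the path from $\tau$ to $\theta$ contains a forbidden input, output or arc. Since $2f_{g+1}\le4G^{g-1}$, a probe forbids at most 5 arcs in each layer. So at most $5Gh$ arcs are forbidden.

In odd layers we prefer the matching $\theta_g=\tau_g-1\pmod G$, and in even layers the matching $\theta_g=\tau_g$. Apply Lemma 2 to every switch. The resulting matchings form $K$ vertex-disjoint paths from the inputs to the outputs. Together these paths contain at most $5h$ forbidden arcs and at most $15Gh$ non-preferred arcs.

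An even index $g$ is a hit for the endpoints of a path unless $\tau_{g-1}=0$ or the path has a non-preferred arc in layer $g-1$ or $g$. Summed over all paths, the number of even indices that are not hits is therefore at most
$$\frac G2\cdot\frac KG+15Gh.$$
If the endpoints of a path do not form a target, the path has more than $G/4$ such indices. This happens for at most $2K/G+60h$ paths.

Discard these paths. Also discard the paths with a forbidden arc, input or output, and those ending in $\Theta$. Since $G\ge8$, the number of discarded paths is at most
$$2K/G+60h+5h+3h+h+K/4\le K/2+69K/200<K.$$
Any remaining path gives the required target. ∎

In contrast, there are many small sets of words each of which serves nearly everything, in the following sense.

**Lemma 4.** *In time $2^{O(G\log G+sk)}$ one can construct sets of words $S_\alpha$, $\alpha\in\Gamma$, each of size at most $K/Q$, such that for every target the set*
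$$Y(\tau,\theta)=\{\alpha\in\Gamma:\ \text{no word of }S_\alpha\text{ serves }(\tau,\theta)\}$$
*has fewer than $s$ elements.*

*Proof.* Form each $S_\alpha$ by $K/Q$ independent uniform draws. For a fixed target, the events $\alpha\in Y(\tau,\theta)$ are independent. Each has probability at most $(1-G/(4K))^{K/Q}\le e^{-G/(4Q)}$.

Count the pairs consisting of a target and an $s$-element subset of its set $Y$. By (1), their expected number is at most
$$K^2|\Gamma|^se^{-sG/(4Q)}\le\exp\bigl(2G\ln G-sG/(8Q)\bigr)<1.$$
Fix the draws one at a time without increasing the conditional expectation. This expectation is a sum of at most $K^2|\Gamma|^s$ explicit products, which gives the time bound. ∎

### 3.2 Slots and demands

Identify $\Sigma$ with the field of $2^k$ elements, and fix a subset $\Sigma_0$ of size $2^k/Q$. Let $Z$ be the set of polynomials of degree less than $2s$ over this field. A polynomial $z$ *accepts* a label $\sigma$ if $z(\sigma)\in\Sigma_0$. A uniformly random $z\in Z$ accepts each label with probability $1/Q$. These events are independent for any $2s$ distinct labels.

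**Definition 4.** A *slot* is a triple $(\theta,v,z)$, where $\theta$ is a word, $v\in V$ and $z\in Z$. For $w\in W$ and a target $(\tau,\theta)$, the *demand* $D(w,\tau,\theta)$ is the set of slots $(\theta,v,z)$ such that, for some edge $e=wv$, the polynomial $z$ accepts every label in $\pi_e(Y(\tau,\theta))$.

Suppose that a labeling satisfies all edges. Depending on whether $\alpha_w\in Y(\tau,\theta)$, at least one of the following holds:
$$\begin{gathered}\text{some word of }S_{\alpha_w}\text{ serves }(\tau,\theta),\quad\text{or}\\ z\text{ accepts }\sigma_v\text{ for every }(\theta,v,z)\in D(w,\tau,\theta).\end{gathered}\tag{3}$$
Thus one set, consisting of a fraction $1/Q$ of the slots, contains the demands of all unserved targets. For an unsatisfiable formula, even a small constant fraction of the slots is of little use.

**Lemma 5.** *Let $\varphi$ be unsatisfiable. Suppose that at most a fraction $1/500$ of the slots are declared taken, and call the others free. Call a pair $(\theta,w)$ open if, for every target of the form $(\tau,\theta)$, the demand $D(w,\tau,\theta)$ contains a free slot. Then at least $15/16$ of the pairs $(\theta,w)$ are open.*

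*Proof.* Call $(\theta,v)$ *heavy* if more than half of the slots $(\theta,v,z)$ are taken. At most $1/250$ of these pairs are heavy. By biregularity and Markov's inequality, all but $1/125$ of the pairs $(\theta,w)$ have the following property:

(i) fewer than half of the edges $wv$ lead to a heavy pair $(\theta,v)$.

Let $(\theta,v)$ not be heavy. Call a set $X\subseteq\Sigma$ with $|X|\le s$ *blocked* if there is no free slot $(\theta,v,z)$ such that $z$ accepts all of $X$. The empty set is not blocked. Take a maximal family $X_1,\ldots,X_c$ of disjoint blocked sets, and let $L_{\theta,v}$ be its union.

If $c>0$, let $\xi$ count the sets $X_i$ that are entirely accepted by a random $z\in Z$. This is a sum of pairwise independent indicators, so $\operatorname{Var}\xi\le\mathbb E\xi$. Also $\mathbb E\xi\ge cQ^{-s}$. Since $\xi=0$ on every free slot, Chebyshev's inequality gives
$$1/2\le\Pr[\xi=0]\le Q^s/c.$$
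Hence $|L_{\theta,v}|\le2sQ^s=\ell$. By maximality, no set disjoint from $L_{\theta,v}$ is blocked. For heavy pairs put $L_{\theta,v}=\emptyset$.

Let $\beta(\theta,w)$ be the maximum, over $\alpha\in\Gamma$, of the fraction of edges $e=wv$ with $\pi_e(\alpha)\in L_{\theta,v}$. Fix $\theta$. Give each $w$ a maximizing label, and give each $v$ a random label from its list (any label if the list is empty). The expected fraction of satisfied edges is at least the average of $\beta(\theta,w)/\ell$ over $w$. By Lemma 1 and (1), the average of $\beta(\theta,w)$ is at most $1/(64s)$. So all but $1/32$ of the pairs satisfy

(ii) $\beta(\theta,w)<1/(2s)$.

At least $15/16$ of the pairs satisfy both (i) and (ii). Take such a pair and a target $(\tau,\theta)$, and write $Y=Y(\tau,\theta)$. Since $|Y|<s$, property (ii) shows that $\pi_e(Y)$ meets $L_{\theta,v}$ for fewer than half of the edges $e=wv$. By (i), there is an edge for which $(\theta,v)$ is not heavy and $\pi_e(Y)$ is disjoint from $L_{\theta,v}$. Then $\pi_e(Y)$ is not blocked, so the demand contains a free slot. ∎

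## 4 Constructing the barrier

For $y\in[0,1]$ and $r\ge0$ put
$$d(y)=\Bigl(\frac{1-y^2}{1+y^2},\ \frac{2y}{1+y^2}\Bigr),\qquad P(r,y)=r\,d(y).$$
We call $r$ the *radius* and $y$ the *direction* of the point $P(r,y)$. The point $d(y)$ lies on the unit circle, and its polar angle increases with $y$. Write $\kappa=|d(y)-d(y')|$. Then $\kappa=2|y-y'|/\sqrt{(1+y^2)(1+y'^2)}$, and therefore
$$|y-y'|\le\kappa\le2|y-y'|,\qquad |P(r,y)-P(r',y')|^2=(r-r')^2+rr'\kappa^2.\tag{4}$$

The *excess* of a path is its length minus the increase in radius from its first point to its last. It is nonnegative and additive under concatenation. By (4), for $r<r'$ the segment from $P=P(r,y)$ to $P'=P(r',y')$ has excess
$$\frac{rr'\kappa^2}{|PP'|+r'-r}\ \le\ \frac{2rr'(y-y')^2}{r'-r}.\tag{5}$$

All depots will have the form $d(y)$, and $q=2$. Let a route come closest to the origin at a point of radius $\rho$. Cut the route at this point into two paths, each directed toward the depot. We call them *legs* with *starting radius* $\rho$.

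**Lemma 6.**

*(a) A path that starts at radius $r$, ends at a depot and has excess at most $r$ is contained in a route.*

*(b) If a leg with starting radius $\rho$ passes through $P(r,y)$, where $0<r<1$, and ends at $d(y')$, then $(y-y')^2\le4\rho/r$.*

*(c) The part of such a leg inside an annulus of width $\Delta$ centered at the origin has length at most $\Delta+2\rho$.*

*Proof.* The path in (a) has length at most 1, so it can be flown there and back.

Both legs of a route have length at least $1-\rho$. Hence each has length at most $1+\rho$ and excess at most $2\rho$. For $r'=1$, the denominator on the left of (5) is at most 2. So the part of the leg after $P(r,y)$ has excess at least $r(y-y')^2/2$, which gives (b).

A leg passes through all radii in $[\rho,1]$. It therefore has length at least $1-\rho-\Delta$ outside the annulus, which gives (c). ∎

**Parameters.** Put
$$E=Q|W|,\qquad R=EK,\qquad J=|V||Z|R,\qquad M=JK,$$
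$$\Lambda=2^M,\qquad \lambda=\Lambda^{-K},\qquad \omega=\Lambda^{-R},\qquad t_u=\Lambda^{u-M}\quad(u\in\mathbb Z).$$
We write $a\lesssim a'$ if $a\le M^ca'$ for an absolute constant $c$. Since $M\ge Q\ge Q_0$, we may assume that $\Lambda$ exceeds each of the fixed powers of $M$ that occur below.

The integers $u=0,\ldots,M-1$ are called *times*, and time $u$ corresponds to radius $t_u$. For $j=0,\ldots,J-1$, *run* $j$ consists of the times $jK+\tau$, where $\tau$ is a word. The runs are grouped into *epochs* of $E$ consecutive runs, so an epoch contains $R$ times. Assign a vertex $w_j\in W$ to each run, using all vertices equally often.

**Depots.** For a word $\theta$ let
$$y(\theta)=\sum_{g=1}^G\theta_g\Lambda^{-f_g}.$$
The *sector* of $\theta$ is the interval of directions $[y(\theta),\,y(\theta)+(J+1)\omega]$. Suppose that $y$ and $y'$ lie in the sectors of two words that first differ in digit $g$. The later digits and the sector widths contribute $\lesssim\Lambda^{-f_g-1}$ to $|y-y'|$, because $\omega\le\Lambda^{-K}$. Hence
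$$\tfrac12\Lambda^{-f_g}\le|y-y'|\le G\Lambda^{-f_g}.\tag{6}$$
In particular, the sectors are disjoint.

Place a depot at $d(y(\theta)+i\omega)$ for every word $\theta$ and every $i=0,\ldots,J$. For each $\theta$, divide the depots with $i\ge1$ among the slots $(\theta,v,z)$, giving $R$ depots to each slot.

**Rails and combs.** The *rail* of $\theta$ is the radial segment from $P(t_{-1},y(\theta))$ to $P(1/2,y(\theta))$. For every run $j$ and every target $(\tau,\theta)$, we modify this rail at time $u=jK+\tau$.

Let $y_1<\dots<y_{p-1}$ be the directions of all depots of the slots in $D(w_j,\tau,\theta)$, and let $y_p=y(\theta)+(J+1)\omega$. The number $p$ is odd because $R$ is even. Put $y_0=y_{p+1}=y(\theta)$ and
$$A_i=P\bigl(t_u(1+i\lambda),\,y_i\bigr)\quad(0\le i\le p),$$
$$B_i=P\bigl(t_u(1+(p+i)\lambda),\,y_i\bigr)\quad(1\le i\le p+1).$$
Replace the piece $A_0B_{p+1}$ of the rail by the *comb*
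$$A_0,\ A_1,B_1,\ B_2,A_2,\ A_3,B_3,\ \ldots,\ A_p,B_p,\ B_{p+1}.$$
The radial edges $A_iB_i$ are its *teeth*. Each tooth has length $p\lambda t_u$, and all of them lie in an annulus of width $(2p-1)\lambda t_u$. Every tooth except the last points at one depot of the demand. The whole comb has length $\lesssim\lambda t_u$.

Finally, order the rails by direction. Join consecutive rails by straight *chords*, alternately at their outer and inner ends. The result is the barrier $\mathcal B$.

**Lemma 7.** *$\mathcal B$ is a simple polygonal line in the disk of radius $1/2$. The instance can be constructed within the time bound of Theorem 2.*

*Proof.* Consider a comb at time $u$. From $A_0$ to $B_p$, the direction is constant on the teeth and strictly increasing on the other edges. So this part is simple. It lies in the disk of radius $r=|B_p|$.

The last edge leaves this disk at once. Indeed, let $r'=|B_{p+1}|=r+\lambda t_u$. Then
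$$\langle B_{p+1}-B_p,\,B_p\rangle=r\bigl(\lambda t_u-r'\kappa^2/2\bigr)>0,$$
since here $r'\kappa^2\lesssim t_u\omega^2\le\lambda t_u/\Lambda$. Thus the comb is simple.

The comb meets the line of its rail only at its endpoints. It lies in the sector of its rail, between the radii $t_u/2$ and $2t_u$. So different combs are disjoint. Each chord spans the angle between two consecutive rails, and it lies either within radius $t_{-1}$ or beyond radius $1/4$. Hence the chords meet no comb, and they meet the rails only at their ends.

The number of points and the bit length of their coordinates are polynomial in $M$. Moreover,
$$\log M=O(k\log\nu+sk+G\log G)=O(Q\log^2Q\,\log\nu+Q^2\log^3Q).$$
Together with Lemmas 1 and 4, this gives the time bound. ∎

Put $n=6M/Q$, so that $Qn/12000=M/2000$.

### 4.1 Satisfiable formulas

**Lemma 8.** *The instance always has a cover. If $\varphi$ is satisfiable, it has a cover with at most $n$ routes.*

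*Proof.* Suppose first that $\varphi$ is satisfiable, and fix a labeling that satisfies all edges. We describe four families of paths, each meeting the condition of Lemma 6(a).

*Rails and chords.* For each word $\theta$, take the radial path from the inner end of its rail to $d(y(\theta))$. For each chord, traverse it and continue radially to a depot. If the ends of the chord have radius $r$, the excess is the length of the chord, which is less than $r$. These are at most $2K\le2M/Q$ paths.

*Connecting paths.* For each rail and each epoch take two paths. They start on the ray of the rail at the radius $t$ of the first time of the epoch, and they follow this ray to its depot. At every comb of this rail and epoch, the first path goes through $A_0,A_1,\ldots,A_p,B_p,B_{p+1}$. The second goes through $A_0,B_1,\ldots,B_p,B_{p+1}$.

At time $u$, each of these steps increases the radius by at least $\lambda t_u$ and changes the direction by $\lesssim\omega$. By (5), its excess is
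$$\lesssim t_u\omega^2/\lambda\le t_u\Lambda^{-R}\le t/\Lambda.$$
The number of steps is polynomial in $M$, so the total excess is at most $t$. These $2KJ/E\le2M/Q$ paths cover all comb edges except the teeth $A_iB_i$ with $i<p$.

*Radial paths.* Consider each slot $(\theta,v,z)$ such that $z$ accepts $\sigma_v$. For each of its $R$ depots, take the radial path from radius $t_0$ to this depot. It has excess zero and covers every tooth that points at the depot. There are $M/Q$ such paths.

*Scouts.* For each run $j$ and each word $x\in S_{\alpha_{w_j}}$, start at $P(t,y(x))$, where $t=t_{jK+x}$, and follow the ray to $d(y(x))$. For each target $(\tau,\theta)$ served by $x$, make a closed detour at radius $t_u$, where $u=jK+\tau$. The detour flies to the comb of this target in run $j$, traverses the whole comb and returns.

Let $g$ be the hit that defines $x$. The words $x$ and $\theta$ agree in their first $g$ digits. If they differ, the first differing index $g'$ satisfies $f_{g'}>G^{g-1}>\tau-x$, by (2). Since $t_u=\Lambda^{\tau-x}t$, inequality (6) gives
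$$t_u|y(x)-y(\theta)|\lesssim t/\Lambda.$$
The comb itself has length $\lesssim\lambda t_u\le t/\Lambda$. There are at most $K^2$ detours, so their total length is at most $t$. The number of scouts is at most $JK/Q=M/Q$.

By (3), each comb is either traversed by a scout or has all its teeth with $i<p$ covered by radial paths. So the four families cover $\mathcal B$, and they contain at most $6M/Q=n$ paths.

For an arbitrary formula, the first family together with the scouts of all words in all runs gives a cover. ∎

### 4.2 Unsatisfiable formulas

**Lemma 9.** *If $\varphi$ is unsatisfiable, then in every cover more than $M/2000$ routes meet the barrier.*

*Proof.* Suppose otherwise. Cut the routes that meet the barrier into at most $M/1000$ legs.

The *birth time* of a leg with starting radius $\rho$ is the least integer $b\ge0$ such that $\rho\le2t_b$. The teeth of a comb at time $u$ lie between the radii $t_u$ and $2t_u$. Suppose that a leg meets such a tooth, with direction $y$, and ends at $d(y')$. Then $b\le u$, and Lemma 6(b) gives
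$$(y-y')^2\le8\Lambda^{b-u}.\tag{7}$$

Call a depot *used* if some leg ends there. Declare a slot taken if at least half of its $R$ depots are used. There are $M/R$ slots, and at most $(M/1000)/(R/2)$ of them are taken. This is a fraction $1/500$, so Lemma 5 applies.

*Choice of a run.* We claim that some run $j$ has all three of the following properties.

1. At most $K/200$ legs have birth times in $[jK-2K,\ jK+K)$.
2. Fewer than $R/4$ legs have birth times in $[jK-2R,\ jK+K)$.
3. The pair $(\theta,w_j)$ fails to be open for at most $K/4$ words $\theta$.

Choose $j$ uniformly at random. A leg is counted in property 1 for at most 3 runs, and in property 2 for at most $2E+1\le3E$ runs. So the first two counts have expectations at most $3K/1000$ and $3R/1000$. By Lemma 5, the third has expectation at most $K/16$. By Markov's inequality, the three properties fail with probabilities at most $0.6$, $0.012$ and $0.25$. The sum is less than 1, which proves the claim. Fix such a run.

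*Choice of a comb.* To each leg counted in property 1, assign the probe $(b-jK,x)$. Here $b$ is its birth time, and $x$ is the word whose sector contains its depot. By Lemma 3 and property 3, there is a target $(\tau,\theta)$ that is reached by none of these probes and for which $(\theta,w_j)$ is open.

Consider the comb of this target at time $u=jK+\tau$. Its demand contains a free slot. So more than $R/2$ of its teeth point at unused depots. Call these teeth *exposed*.

*Some leg with $u-b\le2K$ meets an exposed tooth.* A leg that meets an exposed tooth ends at a depot in a different direction, so $|y-y'|\ge\omega=\Lambda^{-R}$. By (7), it has $0\le u-b\le2R$. By property 2, there are fewer than $R/4$ such legs.

If such a leg has $u-b>2K$, then $2\rho\le4t_b\le\lambda t_u$. By Lemma 6(c), its part in the annulus containing the teeth has length at most
$$(2p-1)\lambda t_u+\lambda t_u=2p\lambda t_u,$$
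which is the length of two teeth. Fewer than $R/4$ legs of this kind cannot cover more than $R/2$ disjoint teeth. So some leg with $0\le u-b\le2K$ meets an exposed tooth.

*Contradiction.* This leg is counted in property 1. Let $(b-jK,x)$ be its probe. If $x=\theta$, the probe reaches $(\tau,\theta)$. Otherwise, let $g$ be the first index at which $x$ and $\theta$ differ. By (6) and (7),
$$\tfrac14\Lambda^{-2f_g}\le8\Lambda^{b-u}.$$
As $\Lambda>32$, this implies $0\le\tau-(b-jK)=u-b\le2f_g$. So the probe reaches $(\tau,\theta)$ in this case too, contrary to the choice of the target. ∎

Lemmas 7–9 prove Theorem 2 for polygonal barriers.

### 4.3 Finite sets of points

For the point version, set $\omega=\Lambda^{-K}$ and keep the other parameters. Define the depots as before, using the new $\omega$. Inequality (6) still holds. Omit the rails and chords, and replace each comb by the points $P(t_u,y_i)$, $1\le i<p$.

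The points of one comb lie on a path of length $\lesssim\Lambda^{-K}t_u=\lambda t_u$ starting at $A_0$. So the scouts of Lemma 8 remain feasible. If $\varphi$ is satisfiable, the scouts and the radial paths visit all the points. For any formula, the scouts of all words in all runs do so.

If $\varphi$ is unsatisfiable, follow the proof of Lemma 9 up to the choice of the comb. One of its points lies on the ray of an unused depot. A leg that visits this point has $|y-y'|\ge\omega=\Lambda^{-K}$, so (7) directly gives $0\le u-b\le2K$. The last paragraph of that proof then yields the same contradiction. This completes the proof of Theorem 2. ∎

### 4.4 Illustration

Take $G=4$. This is too small for Lemma 3, but it shows how the scales fit together. Here $(f_1,f_2,f_3,f_4)=(1,2,5,17)$.

Let $\tau=(3,1,2,3)=231$ and $\theta=(0,1,1,3)=212$. The hits of this pair are $g=2$ and $g=4$. It is served by the words $(0,1,2,3)=228$ and $(0,1,1,3)=212$. Let its comb lie at radius $t$.

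The scout of the word 212 flies along the rail that carries the comb. The scout of the word 228 flies along another rail, whose direction differs by $\Lambda^{-5}$. It starts three time steps before the comb, so it may spend an excess of $t\Lambda^{-3}$. Its detour costs only about $4t\Lambda^{-5}$.

Now consider a leg that ends at the same depot as this second scout but is born more than $2f_3=10$ steps before the comb. By (7), it cannot touch a single tooth. Having come closer to the center, it has too little spare length to move that far from its ray.

## 5 Conclusion

We have studied the placement and routing of distance-limited drones from many depots when the barrier is a simple polygonal line in the Euclidean plane. Unless P = NP, neither MinNum nor MinSum can be approximated within a constant factor. Unless NP has quasi-polynomial-time algorithms, neither can be approximated within $(\log N)^{1/2-\varepsilon}$. The same holds for finite sets of points.

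The proof applies to two related models as well. In the cover of Lemma 8, every edge of the barrier is traversed entirely by one drone, so the bounds hold if edges may not be split. Lemma 9 treats the two legs of a route separately, so they also hold if a drone may land at a different depot.

Three questions remain open here.

1. For point sets, the exponent of $\log N$ in the best ratio lies between $1/2$ and $1$. For a continuous barrier we have proved only the lower bound.
2. The construction needs many depots. It does not settle the Euclidean problem with one depot or a fixed number of depots.
3. Some barrier points are within an exponentially small distance of the limit of a drone's range. The theorems therefore do not cover polynomially bounded integer coordinates, or algorithms that may exceed $q$ by a fixed percentage. For points and one depot, the latter relaxation is known to allow a constant ratio [18].
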